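\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\S{{\mathbb S}}
\def\G{{\mathcal G}}
\def\dd{\mathrm{d}}
\def\Id{\mathrm{Id}}
\def\old{\mathrm{old}}
\def\new{\mathrm{new}}

\title{Large-width asymptotics for gradient ascent on the input of deep Gaussian ReLU networks: a transition at dimension five on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study projected gradient ascent on the input of a fully-connected ReLU network of fixed depth, with independent Gaussian weights and biases of positive variance. The input ranges over the unit sphere $\S^d$, with $d\ge2$ fixed. The gradient of the large-width limit $f$ has increments of order $|x-x'|^{1/2}$, so the classical uniqueness theorems do not apply to its flow. We show that: i) almost surely, from every starting point, the gradient flow $X$ of $f$ is unique until it meets a critical point; ii) up to that time, gradient ascent on the network converges to $X$ as the width diverges and the step size vanishes, at any relative rate; iii) before that time, two orbits started from deterministic points at distance $\delta\to0$ are at distance $\delta^{\alpha(t)+o(1)}$, in probability, where
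\[
\alpha(t)=\exp\Big\{(5-d)\,\kappa\int_0^t\frac{\dd s}{|\nabla_{\S} f(X_s)|}\Big\}
\]
and $\kappa>0$ is an explicit function of the depth and of the variances. At every depth, nearby orbits therefore approach each other by a power of $\delta$ when $d\le4$, and separate by a power of $\delta$ when $d\ge6$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network with independent Gaussian parameters becomes a Gaussian Process when its layers become wide \citep{neal,lee,matthews}. Take $L\ge2$ layers of width $n$, an input $x\in\R^I$, the ReLU activation $\phi(s)=\max(s,0)$, and
\begin{equation}\label{net}
f_i^{(1)}(x)=\sum_{j=1}^I\omega^{(1)}_{i,j}x_j+b_i^{(1)},\qquad
f_i^{(l)}(x)=\frac1{\sqrt n}\sum_{j=1}^n\omega^{(l)}_{i,j}\phi(f_j^{(l-1)}(x))+b_i^{(l)},\quad 2\le l\le L .
\end{equation}
\citet{bracale} proved that the output $f_n=f^{(L)}_1$ converges, as a random continuous function, to a Gaussian Process $f$. Their aim was to reach features that no finite set of inputs determines, such as the maximum over a domain, and they asked how smooth the limit is. Later work gave quantitative limit theorems that include derivatives \citep{favaro}, sharp bounds on Lipschitz constants \citep{dirksen}, and the regularity of the limit \citep{bietti,holz,dilillo}. For the ReLU, $f$ is continuously differentiable, but its gradient is as rough as Brownian motion. For shallow networks with one input this was observed by \citet{balduzzi}.

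In practice, inputs where a network is large are found by gradient ascent. This is how adversarial examples are built \citep{madry}. The inputs visited are then selected by the network itself, so the question belongs to function space. The available results for random networks concern one step, or a short flow, in high input dimension \citep{daniely,bartlett,montanari}. In fixed dimension the gradient changes substantially along the path, and even its uniform convergence does not identify a limit. The reason is that $\nabla f$ is far too rough for the theorems of Cauchy--Lipschitz, Osgood or \citet{diperna}. The limiting equation could have many solutions, and the outcome of the algorithm could depend on how the step size scales with the width.

In this paper we show that this does not happen before the first critical point, and we compute how the outcome depends on the starting point. We work on the sphere $\S^d\subset\R^I$, with $d=I-1\ge2$ and $L$ fixed, and with biases of positive variance. Theorem \ref{thm:unique} gives uniqueness from all starting points at once. Theorem \ref{thm:conv} gives the convergence of gradient ascent. Theorem \ref{thm:exp} gives the exponent $\alpha(t)$ of the abstract. A limit with $C^2$ paths would have $\alpha\equiv1$. For the ReLU this happens only when $d=5$. To our knowledge, none of the three results was known, even for one hidden layer.

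Several ideas come from the theory of random flows. A particle swept through a weak random field sees a white noise \citep{kp}. The top Lyapunov exponent of an isotropic Brownian flow of gradient type in $\R^m$ has the sign of $m-4$ \citep{lejan,bh}; our threshold is this one, for the $m=d-1$ directions transverse to the orbit. H\"older exponents that vary exponentially in time are familiar from log-Lipschitz equations \citep{bc,fz}. Our pathwise estimates adapt the nonlinear Young integration of \citet{cg}, and the passage from a H\"older estimate on the flow to uniqueness follows \citet{shap}. The difficulty here is that the field is frozen in time, is correlated at all distances, and has exactly the regularity at which every scale contributes equally.

Section \ref{sec:setting} fixes the notation and Section \ref{sec:sketch} outlines the argument. Section \ref{sec:limit} states and proves the results, with four lemmas proved in the supplementary material (SM). Section \ref{sec:discussion} describes what remains open.

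\section{Setting}\label{sec:setting}

All parameters in \eqref{net} are independent, with $\omega^{(l)}_{i,j}\sim N(0,\sigma_\omega^2)$, $b^{(l)}_i\sim N(0,\sigma_b^2)$ and $\sigma_\omega,\sigma_b>0$. By \citet[Theorem 1]{bracale}, $f_n\stackrel d\to f$ in $C(\R^I;\R)$. Set
\begin{equation}\label{kappa}
q_1=\sigma_b^2+\sigma_\omega^2,\quad q_{l+1}=\sigma_b^2+\frac{\sigma_\omega^2}2q_l,\quad a_l=\sigma_\omega^2\Big(\frac{\sigma_\omega^2}2\Big)^{l-1},\qquad
\kappa=\frac{a_L}\pi\sum_{l=1}^{L-1}\sqrt{\frac{a_l}{q_l}} .
\end{equation}
We write $\S=\S^d$ and $v(x,p)=p-\langle p,x\rangle x$. The gradient on the sphere is $\nabla_\S f(x)=v(x,\nabla f(x))$, and $x\in\S$ is critical if this vector vanishes. The gradient flow equation is
\begin{equation}\label{flow}
\dot X_t=\nabla_\S f(X_t),\qquad X_0=x\in\S .
\end{equation}
Since $f$ is $C^1$ (see also Lemma \ref{lem:grad}), solutions exist for all $t\ge0$ by Peano's theorem.

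\begin{definition}[gradient ascent]
Let $g_n$ be the gradient of $f_n$ given by the chain rule, with $\phi'(s)=\mathbf 1_{\{s>0\}}$. For a step size $\eta>0$ and $x_0=x\in\S$, put
\[
x_{j+1}=\frac{x_j+\eta g_n(x_j)}{|x_j+\eta g_n(x_j)|},
\]
with $x_{j+1}=x_j$ if the denominator vanishes. We denote by $t\mapsto X^{n,\eta}_t(x)$ the linear interpolation that equals $x_j$ at time $j\eta$.
\end{definition}

\begin{definition}[distance between orbits]
Fix a horizon $t'>0$. For two curves $X,X'$ and $0<t<t'$, put $\Delta_t(X,X')=\min_{0\le s\le t'}|X_t-X'_s|$.
\end{definition}

\textbf{Remark}: the minimum over $s$ discards a mere delay along the orbit, which would hide any transverse contraction.

For a path $w$ on an interval we write $[w]=\sup_{u<u'}|w_{u'}-w_u|/\sqrt{u'-u}$. The letter $C$ denotes constants that may change from line to line. They may depend on $d,L,\sigma_\omega,\sigma_b$ and on the auxiliary objects $\chi,\Psi,A$ introduced below. They never depend on $n$, on the scale indices or on the starting points.

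\section{Plan sketch}\label{sec:sketch}

The part of $f$ at spatial scale $r$ has a Hessian of size $r^{-1/2}$, which a moving particle sees renewed after a time of order $r$. Its time integral thus resembles a Brownian motion whose variance does not depend on $r$. Two particles at distance $\delta$ feel the $\log(1/\delta)$ scales above $\delta$, so $\log(1/\delta)$ should change at a rate proportional to itself. We make this rigorous in four steps.

\textbf{Step A)} We replace $f$, up to an equivalent change of law, by a sum of independent smooth fields with finite ranges of dependence. This uses the following result.

\begin{prop}[\citealp{holz}, main theorem, for the ReLU with biases]\label{prop:rkhs}
The reproducing kernel Hilbert space of $f|_\S$ is the Sobolev space $H^{(d+3)/2}(\S)$, with an equivalent norm.
\end{prop}

\textbf{Step B)} We prove pathwise estimates at precision $2^{-K}$, valid for times that are a negative power of $K$. They lose powers of $K$, so they cannot simply be iterated.

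\textbf{Step C)} We compute the conditional mean and covariance of the change of separation over one short block of time. The mean is obtained by translating the part of the noise that the particles have not yet met. We then sum over blocks with the following inequalities.

\begin{prop}[martingale inequalities]\label{prop:mart}
i) \citep{freedman} If a real martingale with $M_0=0$ has increments bounded by $b$ and predictable quadratic variation at most $\sigma^2$, then $\P(\max_j|M_j|\ge c)\le2\exp\{-c^2/(2\sigma^2+2bc)\}$.
ii) If $U_i\in[0,1]$ are finitely many variables adapted to $(\mathcal F_i)$, then $\P(\sum U_i\ge2\sum\E[U_i|\mathcal F_{i-1}]+c)\le e^{-c}$.
\end{prop}

Part ii) follows from Markov's inequality and the bound $e^U\le1+2U$.

\textbf{Step D)} The tail bound of Step C survives a union bound over a fine grid, and this gives uniqueness. The drift of Step C gives the exponent. Uniqueness and the uniform convergence of $g_n$ give the large-width limit.

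\section{Large-width limits of gradient ascent}\label{sec:limit}

\subsection{The separation of two orbits}

Fix a smooth radial function $\chi$ on $\R^I$, supported in the closed unit ball, with $\int\chi>0$.

\begin{lemma}[multiscale representation]\label{lem:rep}
There are $\rho_*\in(0,1/2]$ and a polynomial $m(\rho)=m_3\rho^2+O(\rho^4)$, with $m_3>0$ and $m>0$ on $(0,\rho_*]$, such that the following holds. Let $W$ be a white noise on $\R^I\times(0,\rho_*]$ and
\begin{equation}\label{F}
F(x)=\int\sqrt{m(\rho)}\,\rho^{-I/2}\chi\Big(\frac{x-z}\rho\Big)W(\dd z,\dd\rho).
\end{equation}
Then the laws of $f|_\S$ and $F|_\S$ are equivalent. Moreover, for every unit vector $e$ and $Q=\Id-ee^T$,
\begin{equation}\label{tensor}
m_3\int_\R\partial_{ijkl}(\chi*\chi)(te)\,\dd t=2\kappa\,(Q_{ij}Q_{kl}+Q_{ik}Q_{jl}+Q_{il}Q_{jk}).
\end{equation}
\end{lemma}

The proof is in SM A, and it completes \textbf{Step A}. Almost sure statements and convergence in probability are preserved by an equivalent change of law. In proving Theorems \ref{thm:unique} and \ref{thm:exp} we may therefore take $f=F$ on $\S$.

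For $k\ge1$ let $r_k=2^{-k}$, and let $V_k$ be the gradient of the part of \eqref{F} with $\rho\in(r_k/2,r_k]$. The $V_k$ are independent smooth stationary Gaussian fields. The range of dependence of $V_k$ is $2r_k$, and $\E|\nabla^aV_k(x)|^2\le C_ar_k^{1-2a}$. Put $V^k=\sum_{j\le k}V_j$, $V^0=0$ and $V=V^\infty=\nabla F$.

Fix a unit vector $e$ and write $x=(u,y)$, with $u=\langle e,x\rangle$ and $y\in e^\perp\simeq\R^d$. We use $u$ as time. Let $\Psi:\R^I\times\R^I\to e^\perp$ be smooth and compactly supported, with $\Psi(x,p)=0$ for $|x|\ge2$. Consider
\begin{equation}\label{graph}
\dot y_u=\Psi(x_u,V(x_u)),\qquad x_u=(u,y_u),\quad |u|\le2,\quad|y_u|\le2 .
\end{equation}
A \emph{level-$k$ solution} solves \eqref{graph} with $V^k$ in place of $V$. We denote its flow by $\psi^k_{s,t}$.

Let $K$ be a large integer, $N=2K$ and $\ell=\log K$. Let $T$ be the power of two in $(K^{-100}/2,K^{-100}]$. The multiples $s$ of $T$ are \emph{block times}, and $[s,s+T)$ is a \emph{block}. The noise that is \emph{old} at time $s$ is the restriction of $W$ to
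\[
\{(z,\rho):\ \langle e,z\rangle-\rho\le s\ \text{ or }\ \rho>T\}.
\]
Let $\G_s$ be the $\sigma$-field it generates, possibly enlarged by a fixed $\sigma$-field independent of $W$. Then $\G_s$ determines every $V_k$ on $\{u\le s\}$. On the block starting at $s$, split $V_k=V_k^\old+V_k^\new$ according to whether the noise is old at $s$. The field $V_k^\old$ is $\G_s$-measurable and vanishes for $u-s>2r_k$. The family $(V_k^\new)_k$ is independent of $\G_s$, and its law is invariant under translations of $y$.

Let $\Lambda_*$ be a large constant. Let $\Lambda$ be the smallest number not below $\Lambda_*$ such that, with $\lambda_k=\Lambda k$, the following bounds hold for all $k\ge1$ and $U\in\{V_k,V_k^\old\}$:
\begin{align}
|\nabla^aU(u,y)|&\le\lambda_kr_k^{1/2-a},&&0\le a\le3,\ |y|\le10,\label{G1}\\
\Big|\int_s^t\partial_y^aU(u,\psi^{k-1}_{s,u}(y)+w)\,\dd u\Big|&\le\lambda_kr_k^{1-a}\sqrt{t-s},&&0\le a\le2,\ |y|\le2,\ |w|\le8 .\label{G2}
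\end{align}
Derivatives are taken inside each block. The bound \eqref{G2} is required for those $s<t$ such that $\psi^{k-1}_{s,u}$ is $2$-Lipschitz for all $u\in[s,t]$. By \eqref{G1}, $V^k$ is $\frac12$-H\"older with constant $C\lambda_k^2$, and so is $\sum_{j\le k}V_j^\old$ inside each block. Also,
\begin{equation}\label{mod}
|V^M(x)-V^k(x')|\le C\lambda_k^2\big(|x-x'|^{1/2}+r_k^{1/2}\big),\qquad k\le M\le\infty .
\end{equation}

\begin{lemma}[short times]\label{lem:short}
We have $\P(\Lambda>\lambda)\le CT^{-1}e^{-\lambda^2/C}$ for all $\lambda>0$. If $k\ge1$, $0\le t-s\le\lambda_k^{-12}$ and $y$ is a solution of a finite level $M\ge k$, then on $[s,t]$
\begin{gather}
\mathrm{Lip}(\psi^k_{s,t}-\mathrm{id})\le\lambda_k^3\sqrt{t-s},\qquad[\,y-\psi^{k-1}_{s,\cdot}(y_s)\,]\le C\lambda_k^3r_k,\label{stab}\\
\Big|\int_s^t\partial_yV_k^\old(x_u)\,\dd u\Big|\le C\lambda_k\sqrt{t-s}.\label{oldavg}
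\end{gather}
\end{lemma}

The proof is in SM B, and it completes \textbf{Step B}. Call an adapted path \emph{admissible} if it is a level-$N$ solution, or a uniform limit of level-$M$ solutions as $M\to\infty$. Admissible paths satisfy \eqref{stab} and \eqref{oldavg} for all $k\le N$. If $\Lambda\le K$ then $\lambda_N\le2K^2$, so these bounds apply to whole blocks.

Let $\Omega_K$ be the event that $\Lambda\le\ell$ and that, at every block time $s$,
\begin{equation}\label{cond}
\P(\Lambda>\lambda\,|\,\G_s)\le\P(\Lambda>\lambda)^{1/2}\qquad\text{for }\lambda\in\{\ell,K\}.
\end{equation}
By Doob's inequality and Lemma \ref{lem:short}, $\sum_K\P(\Omega_K^c)<\infty$. The right side of \eqref{cond} is smaller than every power of $K$ when $\lambda=\ell$, and is at most $e^{-K^2/C}$ when $\lambda=K$.

Let $y,y'$ be admissible, and put $x_u=(u,y_u)$, $Z=y'-y$ and $\zeta=Z/|Z|$. Define $k_1=O(\ell)$ by $r_{k_1}=T^3$, and define a matrix-valued path $Y$ by
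\[
Y_t-Y_s=\sum_{k\le k_1}\int_s^t\partial_yV_k^\old(x_u)\,\dd u .
\]
For $(x,p)\in\R^I\times\R^I$ let $\mu=e+\Psi(x,p)$ and $P=\partial_p\Psi(x,p)$, and let $Q$ be the orthogonal projection onto $\mu^\perp$. For a unit vector $\zeta\in e^\perp$ put
\begin{equation}\label{Sigma}
\Gamma(x,p,\zeta)=\frac{2\kappa}{|\mu|}\big(|Q\zeta|^2Q+2\,Q\zeta(Q\zeta)^T\big),\qquad\Sigma(x,p,\zeta)=P\,\Gamma(x,p,\zeta)\,P^T .
\end{equation}

\begin{lemma}[one block]\label{lem:block}
Let $s$ be a block time at which \eqref{cond} holds and
\begin{equation}\label{range}
2^{-K}\le|Z_s|\le2^{-\sqrt K}.
\end{equation}
Put $\xi=(Z_{s+T}-Z_s)/|Z_s|$ and $\E^*_s[\,\cdot\,]=\E[\,\cdot\,\mathbf 1_{\{\Lambda\le K\}}|\G_s]$. Evaluate $P$ and $\Sigma$ at $(x_s,V(x_s),\zeta_s)$. Then, for large $K$,
\begin{align}
\E_s^*[\xi\xi^T]&=T\log(1/|Z_s|)\,\Sigma+O(K^{2/3}T),\label{var}\\
\E_s^*[\xi-P(Y_{s+T}-Y_s)\zeta_s]&=O(K^{2/3}T).\label{mean}
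\end{align}
On $\{\Lambda\le K\}$ we have $|\xi|\le CK^6\sqrt T$ and $|Y_{s+T}-Y_s|\le C\Lambda\ell\sqrt T$.
\end{lemma}

The proof is in SM C. For an invertible $d\times d$ matrix $A$, define the bounded continuous function
\[
D_A(x,p,\zeta)=\tfrac12\,\mathrm{tr}\big(\nabla^2\log|A\,\cdot\,|(\zeta)\ \Sigma(x,p,\zeta)\big).
\]

\begin{lemma}[growth of the separation]\label{lem:growth}
Let $y,y'$ be admissible on $[s_0,2]$, where $s_0$ is a block time. Let the subscript $i$ denote the value at time $s_0+iT$, and let $\nu$ be the first index at which \eqref{range} fails or time $2$ is reached. For large $K$, $0<t\le4$ and $K^{5/6}\le c\le K$, the probability that $\Omega_K$ holds and
\[
\max_{j\le\nu,\ jT\le t}\Big|\log\frac{|AZ_j|}{|AZ_0|}-T\sum_{i<j}\log\frac1{|Z_i|}\,D_A(x_i,V(x_i),\zeta_i)\Big|>c
\]
is at most $2\exp\{-c^2/(C(Kt+1))\}+\exp\{-K^{6/5}\}$. The maximum is taken to be $0$ if $\nu=0$.
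\end{lemma}

\begin{proof}
Stop all processes at $\nu$, or earlier if \eqref{cond} fails, and keep them constant afterwards. Let $\Phi(Z)=(\log|AZ|,Z/|Z|)$. Its $a$-th derivative is homogeneous of degree $-a$. Let $G_i$ be the linear map $H\mapsto\nabla\Phi(\zeta_i)P_iH\zeta_i$, where $P_i=\partial_p\Psi(x_i,V(x_i))$. Put
\[
U_i=\Phi(Z_{i+1})-\Phi(Z_i)-G_i(Y_{i+1}-Y_i),\qquad\bar U_i=U_i\mathbf 1_{\{|U_i|\le1/K\}} .
\]
On $\{\Lambda\le K\}$ we have $\bar U_i=U_i$ and $|\xi|^3=o(T)$. Taylor's formula, Lemma \ref{lem:block} and \eqref{cond} give, before stopping,
\[
\E[\bar U_i|\G_i]=\tfrac12T\log(1/|Z_i|)\,\mathrm{tr}(\nabla^2\Phi(\zeta_i)\Sigma_i)+O(K^{2/3}T),\qquad\E[|\bar U_i|^2|\G_i]\le CKT,
\]
where the trace is taken for each component of $\Phi$. Hence, on $\Omega_K$,
\begin{equation}\label{dec}
\Phi(Z_j)-\Phi(Z_0)=\sum_{i<j}\E[\bar U_i|\G_i]+M_j+S_j,\qquad S_j=\sum_{i<j}G_i(Y_{i+1}-Y_i).
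\end{equation}
Here $M$ is a martingale with increments bounded by $2/K$. Proposition \ref{prop:mart} i) bounds the probability that its first component exceeds $c/2$ in absolute value. It remains to prove that $\max_j|S_j|\le K^{4/5}$ on $\Omega_K$, outside an event of probability $\exp\{-K^{6/5}\}$.

Let $h_0$ be the largest power of two not above $K^{-3/2}$. Consider the dyadic subintervals $J$ of $[s_0,s_0+4]$ of length $h\in[T,h_0]$, and write $M(J),Y(J),\dots$ for increments over $J$. The conditional mean of $|M(J)|$ is at most $C\sqrt{Kh}$, and $\sqrt{K/h}\ge K^{5/4}$. By Proposition \ref{prop:mart} ii), outside an event of the stated probability,
\begin{equation}\label{budget}
\sum_{|J|=h}\min(1,|M(J)|)\le C\sqrt{K/h}\qquad\text{for each of the $O(\ell)$ values of }h .
\end{equation}
On $\Omega_K$, \eqref{oldavg} and \eqref{mod} with $k=k_1$ give $|Y(J)|+|P(J)|\le\ell^C\sqrt h$. Set
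\[
\Theta=1+\max_h\sqrt h\sum_{|J|=h}|\zeta(J)| .
\]
Then $\sum_{|J|=h}|G(J)|\le\ell^C\Theta/\sqrt h$. Let $J_-$ and $J_+$ be the left and right halves of $J$. Repeated bisection gives
\begin{equation}\label{bisect}
S(J)=G_{\inf J}Y(J)+\sum_{J'\subseteq J,\ |J'|>T}G(J'_-)Y(J'_+),\qquad\sum_{\text{all }J'}|G(J'_-)||Y(J'_+)|\le\ell^C\Theta .
\end{equation}
Thus $\sum_{|J|=h}|S(J)|\le\ell^C(h^{-1/2}+\Theta)$. Since $|\zeta(J)|\le2$, the second component of \eqref{dec} gives
\[
|\zeta(J)|\le2\min(1,|M(J)|)+CKh+|S(J)| .
\]
Summing over $J$ and using \eqref{budget}, we get $\Theta\le C\sqrt K+\ell^C\sqrt{h_0}\,\Theta$, and so $\Theta\le C\sqrt K$. Every interval $[s_0,s_0+jT]$ is a union of at most $4/h_0$ dyadic intervals of length $h_0$ and at most one of each smaller length. By \eqref{bisect}, $|S_j|\le\ell^C(h_0^{-1/2}+\Theta)\le K^{4/5}$.
\end{proof}

Lemma \ref{lem:growth} completes \textbf{Step C}. The rest of this section is \textbf{Step D}.

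\subsection{Uniqueness and convergence}

Take $e$ in a countable dense subset of $\S$. Take an open ball in $\R^I\times\R^I$, with rational center and radius, whose closed double lies in $\{|x|<2,\ \langle e,v(x,p)\rangle>0\}$. Choose a smooth $\Psi$, supported in the double, such that on the ball
\begin{equation}\label{chart}
\Psi(x,p)=\frac{v(x,p)}{\langle e,v(x,p)\rangle}-e .
\end{equation}
We call these countably many choices \emph{charts}. While $(X_t,V(X_t))$ stays in the ball, a solution $X$ of \eqref{flow} is the graph of a solution of \eqref{graph}, and time is recovered from $\dd u=\langle e,\nabla_\S f(X_t)\rangle\dd t$. Every non-critical point is covered by arbitrarily small charts.

\begin{theorem}[uniqueness]\label{thm:unique}
In the setting of Section \ref{sec:setting}, almost surely, for every $x\in\S$, all solutions of \eqref{flow} coincide up to the first time $\tau(x)\in[0,\infty]$ at which they meet a critical point.
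\end{theorem}

\begin{proof}
It suffices to prove, for each $\Psi$, that almost surely two solutions of \eqref{graph} that agree at some time agree at all later times.

Apply Lemma \ref{lem:growth} with $A=\Id$, $c=K/50$ and $t=t_*$. Choose $t_*>0$, independent of $K$, so small that for large $K$ the drift sum is at most $K/50$ in absolute value and the probability bound is at most $2^{-(2d+3)K}$.

Take times $t_j$ with spacing $2^{-3K/5}$, and a $2^{-K-2}$-net of $\{|y|\le2\}$ with $O(2^{dK})$ points. Call the level-$N$ solutions started at these times from these points \emph{grid solutions}. There are $O(2^{(2d+2)K})$ pairs of them and $O(K^{100})$ block times. By the Borel--Cantelli lemma, almost surely for all large $K$, the event $\Omega_K$ holds and no exceptional event of Lemma \ref{lem:growth} occurs, for any pair and any $s_0$. We claim that every pair of grid solutions then satisfies
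\begin{equation}\label{holder}
|Z_s|\le2^{-K}\quad\Longrightarrow\quad|Z_u|\le2^{-4K/5}\ \text{ for }s\le u\le s+t_* .
\end{equation}
Indeed, by \eqref{stab}, $|Z|$ changes by a factor of at most $2$ in time $T$. If \eqref{holder} failed, there would be a block time with $|Z|\in[2^{-K},2^{1-K}]$ after which \eqref{range} holds until $|Z|$ exceeds $2^{-4K/5-1}$, and this would take time at most $t_*$. The increase of $\log|Z|$ would be at least $(K/5-2)\log2>K/25$, a contradiction.

Now let $y$ be any solution of \eqref{graph}. Let $\gamma^j$ be the grid solution started at time $t_j$ from the net point closest to $y_{t_j}$. As long as $|y-\gamma^j|\le2^{-K}$, \eqref{mod} gives $|\dot y-\dot\gamma^j|\le K^C2^{-K/2}$. Hence $|y-\gamma^j|\le2^{-K-1}$ on $[t_j,t_{j+1}]$, and so $|\gamma^j-\gamma^{j+1}|\le2^{-K}$ at time $t_{j+1}$. Summing \eqref{holder} over consecutive indices, we obtain
\[
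|y_u-\gamma^j_u|\le C2^{3K/5}2^{-4K/5}\qquad\text{for }t_j\le u\le t_j+t_* .
\]
Suppose that two solutions agree at time $s$. Continue both backwards from $s$ by the same solution, and take $t_j\le s<t_{j+1}$. They have the same $\gamma^j$. Letting $K\to\infty$, they agree on $[s,s+t_*/2]$, and we iterate.
\end{proof}

Let $X(x)$ be the solution of \eqref{flow} that is constant after $\tau(x)$. For fixed $x$, the vector $\nabla_\S f(x)$ is a non-degenerate Gaussian vector in the tangent space, so $\tau(x)>0$ almost surely. Uniqueness and the Arzel\`a--Ascoli theorem have two consequences that we use below. First, $X(x')\to X(x)$ uniformly on $[0,t]$ when $x'\to x$ and $t<\tau(x)$. Second, level-$M$ solutions converge to the solution of \eqref{graph} with the same initial value. That solution is therefore admissible if its initial value, at time $a$, is $\G_a$-measurable.

\begin{lemma}[uniform convergence of gradients]\label{lem:grad}
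The process $f$ has $C^1$ paths. The networks and $f$ can be defined on one probability space so that $\sup_\S(|f_n-f|+|g_n-\nabla f|)\to0$ almost surely.
\end{lemma}

The proof is in SM D.

\begin{theorem}[large-width limit]\label{thm:conv}
On the space of Lemma \ref{lem:grad}, almost surely, for all sequences $\eta_n\to0$ and $x_n\to x$ in $\S$, and all $t<\tau(x)$,
\[
\sup_{s\le t}|X^{n,\eta_n}_s(x_n)-X_s(x)|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:grad}, the step taken from $x'\in\S$ equals $\eta_n(\nabla_\S f(x')+o(1))$, uniformly in $x'$. So the curves are uniformly Lipschitz for large $n$, and each of their limit points solves \eqref{flow}. Theorem \ref{thm:unique} identifies it on $[0,t]$.
\end{proof}

\subsection{Dependence on the starting point}

\begin{theorem}[exact exponent]\label{thm:exp}
In the setting of Section \ref{sec:setting}, with $d\ge2$, fix $0<t<t'$ and deterministic points $x,x_\delta\in\S$ with $|x_\delta-x|=\delta$. As $\delta\to0$, in probability on the event $\{t'<\tau(x)\}$,
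\begin{equation}\label{main}
\frac{\log\Delta_t(X(x),X(x_\delta))}{\log\delta}\longrightarrow\alpha(t)=\exp\Big\{(5-d)\,\kappa\int_0^t\frac{\dd s}{|\nabla_\S f(X_s(x))|}\Big\},
\end{equation}
where $\kappa$ is given by \eqref{kappa}.
\end{theorem}

\begin{proof}
\emph{One chart.} Let $y,y'$ be admissible solutions of \eqref{graph} that start at a deterministic time $a$. All three may depend on $\delta$. Put $\alpha_\delta(u)=\log|Z_u|/\log\delta$. Fix $A$ and $R>1$, and apply Lemma \ref{lem:growth} with $K=\lceil R'\log(1/\delta)\rceil$ and $c=K^{5/6}$. By \eqref{stab}, on $\Omega_K$, a separation of at least $2^{-K}$ changes by a bounded factor in time $T$. Hence, on $\{1/R\le\alpha_\delta(a)\le R\}$,
\begin{equation}\label{local}
\sup_u\Big|\alpha_\delta(u)-\alpha_\delta(a)+T\sum_{a\le s<u}\alpha_\delta(s)D_A(x_s,V(x_s),\zeta_s)\Big|\longrightarrow0
\end{equation}
in probability, where $s$ runs over block times. At first this holds up to the index $\nu$. Since $D_A$ is bounded, Gronwall's lemma keeps $\alpha_\delta$ between two positive constants that do not depend on $R'$. For $R'$ large, \eqref{range} therefore never fails, and \eqref{local} holds on $[a,2]$.

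We shall use \eqref{local} for countably many pairs $y,y'$, for rational $A$ and for integer $R$. Every sequence $\delta\to0$ has a subsequence along which all these convergences hold almost surely and $(x_\delta-x)/\delta$ converges. It suffices to prove \eqref{main} almost surely along such a subsequence.

\emph{The drift.} Let $(x,p)$ lie in the ball of a chart, with $x\in\S$. Write $v=v(x,p)$, so that $\mu=v/\langle e,v\rangle$. Differentiating \eqref{chart} gives
\[
P=\langle e,v\rangle^{-1}(\Id-\mu e^T)(\Id-xx^T),\qquad QP=\langle e,v\rangle^{-1}Q',
\]
where $Q'$ is the orthogonal projection onto $\{x,v\}^\perp$, of rank $d-1$. Choose $A$ so that $|AZ|=|QZ|$ for $Z\in e^\perp$. If $\zeta\perp x$, then $Q\zeta=Q'\zeta$ and
\[
Q\Sigma Q=\frac{2\kappa}{|v|\langle e,v\rangle}\big(|Q\zeta|^2Q'+2\,Q\zeta(Q\zeta)^T\big).
\]
The Hessian of $\log|w|$ is $|w|^{-2}\Id-2|w|^{-4}ww^T$. Therefore
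\begin{equation}\label{drift}
D_A(x,p,\zeta)=\frac{\kappa}{|v|\langle e,v\rangle}\big((d+1)-6\big)=\frac{\kappa\,(d-5)}{|v|\langle e,v\rangle},
\end{equation}
whatever the direction $\zeta\perp x$.

Suppose that, on some interval starting at $a$, the graphs of $y$ and $y'$ are arcs of $X(x)$ and $X(x_\delta)$ inside the chart, and that $\alpha_\delta(a)$ has a limit in $(0,\infty)$. Both points lie on $\S$, so $\langle\zeta_u,x_u\rangle=-|Z_u|/2\to0$. By \eqref{local}, every subsequence of $(\alpha_\delta)$ has a uniform limit point $\bar\alpha$, which is Lipschitz. Near a given time, use \eqref{local} with rational matrices that approach the matrix $A$ chosen above for that time. By continuity of $D_A$ in all its arguments, $\bar\alpha'$ equals $-\bar\alpha$ times \eqref{drift}. Since $\dd u=\langle e,v\rangle\dd t$, this reads
\begin{equation}\label{ode}
\frac{\dd\bar\alpha}{\dd t}=\frac{(5-d)\,\kappa}{|\nabla_\S f(X_t)|}\,\bar\alpha .
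\end{equation}
So $\alpha_\delta$ converges, on the interval, to a solution of \eqref{ode}.

Work on $\{t'<\tau(x)\}$. The curve $X=X(x)$ is injective on $[0,t']$, because $f$ increases strictly along it. Hence, for $0<t<t'$, the minimum that defines $\Delta_t$ is attained at times that tend to $t$. Solutions of \eqref{graph} are uniformly Lipschitz, so inside a chart $|Z_u|/C\le\Delta_t\le|Z_u|$, with $u=\langle e,X_t\rangle$. Thus $\alpha_\delta(u)$ and the left side of \eqref{main} differ by $o(1)$, whichever chart is used.

\emph{The first chart.} Take a chart that covers $x$, the solutions of \eqref{graph} through $x$ and $x_\delta$, and $a=\max(\langle e,x\rangle,\langle e,x_\delta\rangle)$. Then $Z_a=(\Id-\mu e^T)(x_\delta-x)+o(\delta)$, with $\mu$ evaluated at $(x,V(x))$. Since $d\ge2$, the limit of $(x_\delta-x)/\delta$ is almost surely not parallel to $\nabla_\S f(x)$. So $\alpha_\delta(a)\to1$, and \eqref{main} holds for all sufficiently small $t>0$.

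\emph{Later charts.} The starting points are now random, and we must check that they do not anticipate the noise. Fix a chart, a rational number $a$, and a rational open ball $B\subset\R^I$ that contains the compact projection $B_0$ of the support of $\Psi$ on the variable $x$. Put $B^+=B\cap\{u>a\}$. Run Euler polygons for the field $v(\cdot,V(\cdot))$, from $x$ and from $x_\delta$, until they first enter $B^+$. Define $(a,y_a)$ and $(a,y'_a)$ as the limits of the entrance points when the step $1/j$ tends to zero. If these limits do not exist in $\S\cap\{u=a\}$, put $y_a=y'_a=0$. These points use $V$ only outside $B^+$. So they do not depend on the noise at those $(z,\rho)$ whose ball $B(z,\rho)$ lies in $B^+$.

Take $0<2\rho_0<\mathrm{dist}(B_0,B^c)$, and obtain $\widetilde W$ by resampling $W$ independently on
\[
\mathcal N=\{(z,\rho):\ \rho\le\rho_0,\ \langle e,z\rangle-\rho>a,\ B(z,\rho)\not\subset B\}.
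\]
This leaves $V$ unchanged near $B_0$, and so leaves \eqref{graph} unchanged. For $T<\rho_0$, the points $y_a,y'_a$ are functions of the part of $\widetilde W$ that is old at time $a$ and of $W|_{\mathcal N}$, which is independent of $\widetilde W$. The solutions that start from them are thus admissible for $\widetilde W$, and \eqref{local} holds for them. There are countably many such constructions.

Let $t_1>0$ be the supremum of the times $s<t'$ such that \eqref{main} holds for all $t\in(0,s]$. Suppose that $t_1<t'$. By injectivity, we can choose a chart that covers $X_{t_1}$, and a ball $B$ as above, so small that $X|_{[0,t']}$ visits $\bar B$ only within a time interval around $t_1$ on which $\langle e,\dot X\rangle>0$. Choose $t_0\in(0,t_1)$ so that $a=\langle e,X_{t_0}\rangle$ is rational and the arc from $t_0$ to slightly beyond $t_1$ lies in the chart. Then $X$ first enters $B^+$ at time $t_0$, transversally through $\{u=a\}$. For small $\delta$, the curve $X(x_\delta)$ does the same at a nearby time. By Theorem \ref{thm:unique} the Euler polygons converge to these curves, so $(a,y_a)$ and $(a,y'_a)$ are the true entrance points. Since \eqref{main} holds at $t_0$, equation \eqref{ode} extends it beyond $t_1$. This is a contradiction, so $t_1=t'$.
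\end{proof}

\begin{corollary}[wide networks]\label{cor}
Under the assumptions of Theorem \ref{thm:exp}, on the space of Lemma \ref{lem:grad}, for every $\eta_n\to0$ and $\epsilon>0$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\P\Big(t'<\tau(x),\ \Big|\frac{\log\Delta_t(X^{n,\eta_n}(x),X^{n,\eta_n}(x_\delta))}{\log\delta}-\alpha(t)\Big|>\epsilon\Big)=0 .
\]
\end{corollary}

\begin{proof}
By continuous dependence, $\P(\tau(x_\delta)\le t'<\tau(x))\to0$. When both times exceed $t'$, Theorem \ref{thm:conv} gives the convergence of $\Delta_t$ as $n\to\infty$. Now apply Theorem \ref{thm:exp}.
\end{proof}

\section{Discussion}\label{sec:discussion}

For Gaussian ReLU networks on the sphere, the functional limit determines the path of gradient ascent up to its first critical point. The roughness of the gradient does not destroy uniqueness, but it changes the way a perturbation propagates. For $d\ge6$, an error of size $\delta$ in the starting point is multiplied by $\delta^{-(1-\alpha(t))+o(1)}$, which is unbounded as $\delta\to0$, however small $t>0$ is. For $2\le d\le4$ the transverse error is divided by an unbounded factor. Depth and variances change the constant $\kappa$ but not the threshold. At $d=5$ we obtain only $\Delta_t=\delta^{1+o(1)}$.

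Three questions remain open. First, we say nothing about the flow after $\tau(x)$. Second, Corollary \ref{cor} lets the width diverge before $\delta$ vanishes, and we give no rate in $n$. Third, we have not treated unconstrained ascent in $\R^I$. There the small scales of $f$ are neither stationary nor isotropic, and we do not expect a drift as simple as \eqref{drift}.

\appendix

\section*{SM A: proof of Lemma \ref{lem:rep}}

\paragraph{The covariance.} On $\S$, write the limiting covariance of layer $l$ as $\mathcal K_l(r)=q_l\cos\theta_l(r)$, with $r=|x-x'|\in[0,2]$. Then $\mathcal K_1=q_1-\sigma_\omega^2r^2/2$, and the formula of \citet{cho} gives
\[
\mathcal K_{l+1}=\sigma_b^2+\frac{\sigma_\omega^2}2\mathcal K_l+\frac{\sigma_\omega^2q_l}{2\pi}(\sin\theta_l-\theta_l\cos\theta_l).
\]
Equivalently,
\[
\sin\frac{\theta_1}2=\frac{\sigma_\omega r}{2\sqrt{q_1}}<1,\qquad\sin^2\frac{\theta_{l+1}}2=\frac{\sigma_\omega^2q_l}{4\pi q_{l+1}}\int_0^{\theta_l}(\pi-s)\sin s\,\dd s<1 .
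\]
The integral is $\theta_l^2$ times a positive smooth function of $\theta_l$. By induction, $\theta_l$ and $\mathcal K_l$ belong to $C^\infty([0,2])$. Expanding at $0$, we find $\theta_l=r\sqrt{a_l/q_l}+O(r^2)$ and
\[
\mathcal K_l(r)=q_l-\frac{a_l}2r^2+c_lr^3+O(r^4),\qquad c_1=0,\quad\frac{c_{l+1}}{a_{l+1}}=\frac{c_l}{a_l}+\frac1{3\pi}\sqrt{\frac{a_l}{q_l}} .
\]
Hence $c_L=\kappa/3$. Extend $\mathcal K_L$ to a smooth compactly supported function $\mathcal K$ on $[0,\infty)$.

\paragraph{Matching the spectrum.} Fix an odd integer $j_*>3I+7$. For odd $j$, the Fourier transform of $|x|^j$ times a smooth cutoff equal to one near $0$ is, at infinity,
\[
2^{I+j}\pi^{I/2}\frac{\Gamma((I+j)/2)}{\Gamma(-j/2)}\,|\xi|^{-I-j}
\]
plus a rapidly decreasing term; here $\Gamma$ is Euler's function. The constant is positive for $j=3$. Removing from $\mathcal K(|x|)$ its odd Taylor terms up to order $j_*$, multiplied by the cutoff, leaves a compactly supported $C^{j_*}$ function. So the Fourier transform of $\mathcal K(|x|)$ satisfies
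\[
S(\xi)=\sum_{j=3,5,\dots,j_*}s_j|\xi|^{-I-j}+O(|\xi|^{-j_*}),\qquad s_3>0 .
\]
Let $m(\rho)=\sum_jm_j\rho^{j-1}$, with the same range of $j$, where $m_j\int_0^\infty\rho^{I+j-1}|\hat\chi(\rho e)|^2\dd\rho=s_j$. Choose $\rho_*\le1/2$ so that $m>0$ on $(0,\rho_*]$. The covariance of $F$ and its Fourier transform are
\[
\mathcal K_F(x)=\int_0^{\rho_*}m(\rho)(\chi*\chi)(x/\rho)\,\dd\rho,\qquad S_F(\xi)=\int_0^{\rho_*}m(\rho)\rho^I|\hat\chi(\rho\xi)|^2\dd\rho .
\]
Thus $S_F$ is comparable to $(1+|\xi|)^{-I-3}$, and $S-S_F=O((1+|\xi|)^{-j_*})$.

Let $h_+$ and $h_-$ be stationary Gaussian fields, independent of $f$ and $F$, whose covariances have as Fourier transforms the positive and negative parts of $S-S_F$. They have $C^{I+3}$ paths, and $f+h_-$ and $F+h_+$ have the same law on $\S$. By Proposition \ref{prop:rkhs}, $h_-|_\S$ lies in the Cameron--Martin space of $f|_\S$. The Cameron--Martin space of $F$ is $H^{(I+3)/2}(\R^I)$, which contains a function equal to $h_+$ on $\S$. Conditioning on $h_\pm$, the Cameron--Martin theorem shows that the common law above is equivalent to that of $f|_\S$ and to that of $F|_\S$.

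\paragraph{The tensor.} The function $x\mapsto\int_\R(\chi*\chi)(x+te)\dd t$ is smooth and depends only on $|Qx|$. So \eqref{tensor} holds with some constant in place of $2\kappa$. To find it, let $\partial$ be the derivative in a unit direction orthogonal to $e$. The function $\mathcal K_F(x)-c_L|x|^3$ has bounded fourth derivatives in a punctured neighborhood of $0$, and $\partial^4|x|^3=9/\epsilon$ at $x=\epsilon e$. With the substitution $t=\epsilon/\rho$,
\[
9c_L=\lim_{\epsilon\downarrow0}\epsilon\,\partial^4\mathcal K_F(\epsilon e)=m_3\int_0^\infty\partial^4(\chi*\chi)(te)\,\dd t .
\]
The integral over $\R$ therefore gives $18c_L=3\cdot2\kappa$, as required. \qed

\section*{SM B: proof of Lemma \ref{lem:short}}

\subsection*{SM B.1: the tail of $\Lambda$}

Fix $k$ and $U\in\{V_k,V_k^\old\}$. On a cube of side $r_k$, and within one block, the field $r_k^{-1/2}U(r_k\,\cdot)$ is the restriction of a smooth Gaussian field whose derivatives have bounded variances. Sobolev's inequality, Gaussian concentration and a union bound show that \eqref{G1} holds, with a given $\lambda$ in place of $\lambda_k$, outside an event of probability $CT^{-1}2^{Ck}e^{-\lambda^2/C}$. This also gives \eqref{G2} when $t-s\le r_k$.

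Now condition on the noise of the scales $j<k$. It determines $\psi^{k-1}$ and is independent of $U$. Values of $U$ at times more than $2r_k$ apart are independent. So the integral in \eqref{G2} is centered Gaussian, with variance at most $Cr_k^{2-2a}(t-s)$. Choose an $r_k^3$-net, of size at most $C2^{Ck}$, inside the set of parameters $(s,t,y,w)$ for which \eqref{G2} is required. On the net, a union bound gives \eqref{G2} with constant $\lambda$. Two allowed parameters at distance $r_k^3$ give curves that stay within $Cr_k^3$ of each other on their common interval, by the Lipschitz condition at the later starting time. By \eqref{G1}, their integrals differ by at most $C\lambda r_k^{5/2-a}$. This gives \eqref{G2} with constant $C\lambda$ when $t-s\ge r_k$. Replacing $\lambda$ by $k\lambda/C$ and summing over $k$ proves the tail bound.

The rest of SM B is deterministic, and its constants do not depend on $\Lambda_*$.

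\subsection*{SM B.2: averaging along perturbed curves}

Let $\gamma$ be a level-$(k-1)$ solution on an interval of length at most one, on all of whose subintervals $\psi^{k-1}$ is $2$-Lipschitz. Let $w$ be a path with $|w|\le8$ and $[w]\le hr_k$. Let $G$ be a path of linear maps with $|G|\le1$ and $[G]\le h$. For $a\in\{0,1\}$ and $U\in\{V_k,V_k^\old\}$, put
\[
\Xi(s,t)=G_s\int_s^t\partial_y^aU(u,\gamma_u+w_s)\,\dd u .
\]
We claim that
\begin{equation}\label{avg}
\Big|\int_s^tG_u\,\partial_y^aU(u,\gamma_u+w_u)\,\dd u-\Xi(s,t)\Big|\le C\lambda_k^2\,h\,r_k^{1-a}(t-s).
\end{equation}
If $t-s\le r_k$, then \eqref{G1} bounds the left side by $C\lambda_khr_k^{1-a}(t-s)$. For any $s<t$ with midpoint $s'$, \eqref{G2} with $a$ and $a+1$ gives
\[
|\Xi(s,t)-\Xi(s,s')-\Xi(s',t)|\le C\lambda_khr_k^{1-a}(t-s).
\]
After $k$ rounds of bisection all intervals have length at most $r_k$. Summing the errors proves \eqref{avg}, because $k\le\lambda_k$.

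We use \eqref{avg} in the following form. Fix a level $M$ and write $\lambda=\lambda_M$. Let $[s,t]$ have length at most $\lambda^{-12}$, and suppose that $\psi^0,\dots,\psi^{M-1}$ are $2$-Lipschitz on its subintervals. For a point $y$ put
\[
\gamma^k_u=\psi^k_{s,u}(y),\qquad\mathcal M_y(u,u')=\sum_{k\le M}\int_u^{u'}\partial_yV_k(\sigma,\gamma^{k-1}_\sigma)\,\dd\sigma .
\]
Let $y^\theta$, $\theta\in[0,1]$, be paths that start from $y$ and satisfy
\begin{equation}\label{reg}
[y^\theta-\gamma^{k-1}]\le\lambda^4r_k\qquad\text{for all }k\le M .
\end{equation}
Consider a coefficient of the form
\begin{equation}\label{H}
H_u=B_u+P_u\int_0^1\partial_yV^M(u,y^\theta_u)\,\dd\theta,\qquad|B|+|P|\le C,\quad[P]\le C\lambda^2 .
\end{equation}
Then every path $Z$ on $[u,u']\subset[s,t]$ with $|Z|\le2z$ and $[Z]\le\lambda^3z$ satisfies
\begin{align}
\Big|\int_u^{u'}H_\sigma Z_\sigma\,\dd\sigma\Big|&\le C\lambda^2z\sqrt{u'-u},\label{star1}\\
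\int_u^{u'}H_\sigma Z_\sigma\,\dd\sigma&=P_s\,\mathcal M_y(u,u')Z_u+O(\lambda^7z(t-s)).\label{star2}
\end{align}
Indeed, apply \eqref{avg} to each $k$ and $\theta$, with $a=1$, $h=\lambda^4$ and $w=y^\theta-\gamma^{k-1}$. This freezes $P$, $Z$ and $w$ at time $u$, with a total error $O(\lambda^7z(u'-u))$. Each frozen term is $O(\lambda z\sqrt{u'-u})$ by \eqref{G2}, which gives \eqref{star1}. Since $|w_u|\le\lambda^4r_k\sqrt{t-s}$, \eqref{G2} with $a=2$ removes the shifts at a total cost $O(\lambda^6z(t-s))$. Replacing $P_u$ by $P_s$ costs $O(\lambda^4z(t-s))$. This gives \eqref{star2}.

Below, $B_u$ and $P_u$ are always averages of $\partial_y\Psi$ and $\partial_p\Psi$ along the segment between two arguments of $\Psi$. The paths involved have bounded speed and the fields are $\frac12$-H\"older with constant $C\lambda^2$, so the bounds in \eqref{H} hold.

We also use a continuity argument. For a Lipschitz path, the seminorm $[\,\cdot\,]$ on $[u,u']$ is continuous in $u'$ and vanishes at $u'=u$. So, to prove a bound on it, we may assume that bound and derive a strictly better one. For instance, let $R(\cdot,u)$ solve $\dot R=HR$ with $R(u,u)=\Id$. If $[R(\cdot,u)]\le\lambda^3$, then $|R|\le2$, and \eqref{star1} gives $[R(\cdot,u)]\le C\lambda^2$. This is less than $\lambda^3$ for $\Lambda_*$ large. Using also \eqref{star2}, we conclude that
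\begin{equation}\label{prop}
[R(\cdot,u)]\le\lambda^3,\qquad R(t,u)=\Id+P_s\,\mathcal M_y(u,t)+O(\lambda^7(t-s)).
\end{equation}

\subsection*{SM B.3: induction over the scales}

We prove by induction on $k$ that, on intervals of length at most $\lambda_k^{-12}$,
\begin{equation}\label{ind}
[\gamma^k-\gamma^{k-1}]\le\lambda_k^3r_k,\qquad\mathrm{Lip}(\psi^k_{s,t}-\mathrm{id})\le\lambda_k^3\sqrt{t-s}.
\end{equation}
At level $0$ we have $\mathrm{Lip}(\psi^0_{s,t}-\mathrm{id})\le C(t-s)$. Assume \eqref{ind} for $k<M$, and let $\lambda=\lambda_M$. The path $w=\gamma^M-\gamma^{M-1}$ solves
\[
\dot w_u=H_uw_u+P_uV_M(u,\gamma^{M-1}_u),
\]
with $H$ as in \eqref{H} and $y^\theta=\gamma^{M-1}+\theta w$. While $[w]\le\lambda^3r_M$, we have $|w|\le r_M$, and \eqref{reg} follows by summing \eqref{ind}. Apply \eqref{star1} to the first term. Apply \eqref{avg} and \eqref{G2}, with $a=0$, to the second. We get $[w]\le C\lambda^2r_M$, so the first bound in \eqref{ind} holds by the continuity argument. Now $y^\theta=\gamma^M$ satisfies \eqref{reg}. The Jacobian of $\psi^M_{s,\cdot}$ solves $\dot R=HR$, so \eqref{prop} gives the second bound.

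It remains to compare a fine level $M$ with a level $k\le M$ over the longer time $\lambda_k^{-12}$. Let $E_k$ be the supremum of $|\psi^M_{s,t}(y)-\psi^{k-1}_{s,t}(y)|/\sqrt{t-s}$ over all $y$ and $t-s\le\lambda_k^{-12}$, and put $E_k=0$ for $k>M$. On intervals of length at most $\lambda_{2k}^{-12}$, \eqref{ind} bounds this ratio by $E_{2k}+C\lambda_k^3r_k$. Split a longer interval into $2^{12}$ equal parts and telescope, using that $\psi^{k-1}$ is $2$-Lipschitz. This gives $E_k\le2^7(E_{2k}+C\lambda_k^3r_k)$, and hence
\[
E_k\le C\lambda_k^3\sum_{i\ge0}2^{10i}\,2^{-2^ik}\le C\lambda_k^3r_k .
\]
Let $y$ be a level-$M$ solution and $\gamma=\psi^{k-1}_{s,\cdot}(y_s)$. The increment of $y-\gamma$ over $[u,u']$ is at most
\[
E_k\sqrt{u'-u}+\mathrm{Lip}(\psi^{k-1}_{u,u'}-\mathrm{id})\,|y_u-\gamma_u|\le C\lambda_k^3r_k\sqrt{u'-u}.
\]
This completes \eqref{stab}. Finally, \eqref{oldavg} follows from \eqref{G2} and \eqref{avg}, with $w=y-\gamma$ and $h=C\lambda_k^3$. \qed

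\section*{SM C: proof of Lemma \ref{lem:block}}

Write $t=s+T$, $z=|Z_s|$, $\zeta=\zeta_s$, $\lambda=\lambda_N$ and $\E_s=\E[\,\cdot\,|\G_s]$. We use SM B.2 with $M=N$. The letter $P$ without a subscript denotes $\partial_p\Psi(x_s,V(x_s))$. Pathwise estimates are made on $\{\Lambda\le K\}$, where $\lambda\le2K^2$. By \eqref{cond}, a quantity bounded by $K^C$ on $\{\ell<\Lambda\le K\}$, or by $2^{CK}$ on $\{\Lambda>K\}$, contributes $o(T)$ to conditional expectations.

By \eqref{stab}, over the block an admissible path stays within $C\lambda^3r_N=o(zT)$ of the level-$N$ solution with the same value at $s$. So we may replace $\xi$ by
\begin{equation}\label{xi}
\frac{\psi^N_{s,t}(y_s+Z_s)-\psi^N_{s,t}(y_s)-Z_s}z=\int_0^1\big(\nabla\psi^N_{s,t}(y_s+\theta Z_s)-\Id\big)\zeta\,\dd\theta .
\end{equation}
In particular $|\xi|\le C\lambda^3\sqrt T$. Since $V_k^\old$ vanishes for $u-s>2r_k$, \eqref{G1} gives
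\begin{equation}\label{oldpt}
\sum_{k\le N}\sup_y|\partial_yV_k^\old(u,y)|\le\frac{C\min\{\lambda,\ \Lambda\log(1/(u-s))\}}{\sqrt{u-s}} .
\end{equation}
The integral of \eqref{oldpt} over the block is at most $C\Lambda\ell\sqrt T$. This proves the bound on $Y_t-Y_s$.

Let $y$ be $\G_s$-measurable, and split $\mathcal M_y(u,t)$ into its old and new parts. Given $\G_s$ and the noise of the scales $j<k$, the curve $\gamma^{k-1}$ is fixed. So the $k$-th term of the new part is conditionally centered Gaussian, with variance at most $CT$. These terms are orthogonal, and therefore
\begin{equation}\label{Mbound}
\E_s\big[|\mathcal M_y(u,t)|^2\mathbf 1_{\{\Lambda\le\ell\}}\big]\le CKT .
\end{equation}

\subsection*{SM C.1: the covariance}

Insert \eqref{prop} into \eqref{xi}. By \eqref{mod} and \eqref{range}, the matrices $P_s$ that appear differ from $P$ by less than any power of $K$. With $\gamma^{k,\theta}_u=\psi^k_{s,u}(y_s+\theta Z_s)$, we get
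\begin{equation}\label{beta}
\xi=P\sum_{k\le N}\beta_k+O(\Lambda\ell\sqrt T),\qquad\beta_k=\int_0^1\!\!\int_s^t\partial_yV_k^\new(u,\g{}amma^{k-1,\theta}_u)\zeta\,\dd u\,\dd\theta .
\end{equation}
As above, $\beta_k$ is centered Gaussian given $\G_s$ and the coarser noise. Its conditional covariance $\mathcal C_k$ always has norm at most $CT$. We now evaluate $\mathcal C_k$ on $\{\Lambda\le K\}$, where \eqref{stab} gives
\[
|\theta-\theta'|z/2\le|\gamma^{k-1,\theta}_u-\gamma^{k-1,\theta'}_u|\le2z .
\]

If $r_k<z$, only the pairs with $|u-u'|\le2r_k$ and $|\theta-\theta'|\le Cr_k/z$ are correlated. So $|\mathcal C_k|\le CTr_k/z$, and these scales contribute $O(T)$ in total. The scales with $r_k>T^3$ contribute $O(\ell T)$.

Let $z\le r_k\le T^3$, and let $\Upsilon_k$ be the covariance function of the stationary field $\partial_yV_k\,\zeta$. It is supported in $\{|x|\le2r_k\}$, with $|\Upsilon_k|\le C/r_k$ and $|\nabla\Upsilon_k|\le C/r_k^2$. By \eqref{G1}, the velocity of the graph of $\gamma^{k-1,\theta}$ differs from $\mu=e+\Psi(x_s,V(x_s))$ by $O(\lambda^2\sqrt T)=O(1/K)$. For $|u-u'|\le2r_k$, the two evaluation points therefore differ by $(u-u')\mu+O(z+r_k/K)$. Also, $V_k^\new=V_k$ for $u-s>2r_k$. Hence
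\[
\mathcal C_k=T\int_\R\Upsilon_k(u\mu)\,\dd u+O\Big(\frac{Tz}{r_k}+\frac TK+r_k\Big),
\]
where the last term accounts for the two ends of the block. By \eqref{tensor} and \eqref{Sigma},
\[
\int_\R\Upsilon_k(u\mu)\,\dd u=\Gamma\int_{r_k/2}^{r_k}\frac{m(\rho)}{m_3\rho^3}\,\dd\rho=(\log2+O(r_k^2))\,\Gamma,\qquad\Gamma=\Gamma(x_s,V(x_s),\zeta).
\]
Summing over $k$ and using orthogonality, the vector $\beta=\sum_k\beta_k$ satisfies
\[
\E_s[\beta\beta^T]=T\log(1/z)\,\Gamma+O(\ell T).
\]
Since $\E_s|\beta|^4\le CK^4T^2$, the same holds with $\E^*_s$. By the Cauchy--Schwarz inequality, the error term in \eqref{beta} changes the second moment by $O(\ell^2\sqrt K\,T)$. This proves \eqref{var}.

\subsection*{SM C.2: the mean}

Divide the segment from $y_s$ to $y_s+Z_s$ into equal steps $\varepsilon\zeta$, with $r_N/2\le\varepsilon\le r_N$. By adding over the steps, it suffices to prove that the initial point $y$ of each step satisfies
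\begin{equation}\label{goal}
\E_s\big[\psi^N_{s,t}(y+\varepsilon\zeta)-\psi^N_{s,t}(y)-\varepsilon\zeta\big]=\varepsilon\,\E_s^*[P(Y_t-Y_s)\zeta]+O(\varepsilon K^{2/3}T).
\end{equation}
Write $V^N=V^\old+V^\new$, with both sums over $k\le N$. Let $\hat y$ start from $y+\varepsilon\zeta$ and solve \eqref{graph} on the block, with $V$ replaced by
\[
V^\old(u,\cdot)+V^\new(u,\cdot-\varepsilon\zeta).
\]
Given $\G_s$, this field has the same law as $V^N$. So the left side of \eqref{goal} equals $\E_s[w_t]$, where
\[
w=\hat y-\varepsilon\zeta-\gamma,\qquad\gamma=\psi^N_{s,\cdot}(y),\qquad w_s=0 .
\]
Subtracting the two equations gives $\dot w=Hw+b$. Here $H$ is as in \eqref{H}, with $y^\theta=\gamma+\theta w$, and
\[
b_u=\varepsilon B_u\zeta+P_u\big(V^\old(u,\gamma_u+w_u+\varepsilon\zeta)-V^\old(u,\gamma_u+w_u)\big).
\]
By \eqref{oldpt}, $\int_u^{u'}|b|\le C\lambda\varepsilon\sqrt{u'-u}$. While $[w]\le\lambda^3\varepsilon$, we have $|w|\le\varepsilon$, and \eqref{reg} holds because $\varepsilon\le r_N$. Then \eqref{star1} gives $[w]\le C\lambda^2\varepsilon$. By the continuity argument, \eqref{reg} holds on the whole block. Variation of constants and \eqref{prop} now yield
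\[
\Big|w_t-\int_s^tb_u\,\dd u\Big|\le C\int_s^t\big(|\mathcal M_y(u,t)|+\lambda^7T\big)|b_u|\,\dd u .
\]
On $\{\Lambda\le\ell\}$, \eqref{oldpt} bounds $|b_u|/\varepsilon$ by a deterministic function whose integral is $O(\ell^2\sqrt T)$. By \eqref{Mbound}, the right side, restricted to this event, has conditional mean $O(\varepsilon\ell^2\sqrt K\,T)$.

It remains to evaluate $\int b$ on $\{\Lambda\le\ell\}$. The term $\varepsilon B_u\zeta$ contributes $O(\varepsilon T)$. The scales $k>k_1$ contribute $O(\varepsilon\lambda r_{k_1}^{1/2})=o(\varepsilon T)$. By \eqref{mod} with $k=k_1$ and the H\"older bound on $V^\old$, we have $|P_u-P|\le\ell^C\sqrt T$, so replacing $P_u$ by $P$ costs $O(\varepsilon\ell^CT)$. For $k\le k_1$ the field $V_k^\old$ is evaluated within $Cz\le C2^{-\sqrt K}$ of $x_u$, and its second derivatives are at most $K^C$. So we may linearize it at $x_u$, with error $o(\varepsilon T)$. Altogether,
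\[
\int_s^tb_u\,\dd u=\varepsilon P(Y_t-Y_s)\zeta+O(\varepsilon\ell^CT).
\]
Finally, $|w_t|/\varepsilon$ is at most $1$ on $\{\Lambda\le K\}$ and at most $C2^{2K}$ everywhere. So the event $\{\Lambda>\ell\}$ is negligible. This proves \eqref{goal}, and hence \eqref{mean}. \qed

\section*{SM D: proof of Lemma \ref{lem:grad}}

Work on the cube $[-2,2]^I$; the argument is the same on any larger cube. The chain-rule gradients satisfy
\[
g_i^{(l+1)}(x)=n^{-1/2}\sum_{j\le n}\omega^{(l+1)}_{i,j}\mathbf 1_{\{f_j^{(l)}(x)>0\}}\,g_j^{(l)}(x).
\]
Given the first $l$ layers, this vector is centered Gaussian. By induction, each of its moments is bounded uniformly in $n$ and $x$. Along any segment, the increment of $f_j^{(l)}$ is the line integral of $g_j^{(l)}$.

Let $E$ be either a pair of points at distance at most $r$, with $r\ge1/n$, or a cube of side $r=1/n$. Fix $x\in E$ and put $O_j^{(l)}=\sup_{x'\in E}|g_j^{(l)}(x')-g_j^{(l)}(x)|$. We claim that, for every integer $p\ge1$,
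\begin{equation}\label{osc}
\E\big[(O_j^{(l)})^{2p}\big]\le C_pr^p .
\end{equation}
For $l=1$ the left side vanishes. Assume \eqref{osc} up to layer $l$. The oscillation $o_j$ of $f_j^{(l)}$ on $E$ then has $L^p$ norm at most $C_pr$. Let $\iota_j^{(l)}$ be the indicator that $\mathbf 1_{\{f_j^{(l)}>0\}}$ is not constant on $E$. Condition on all parameters of the first $l$ layers except the biases of layer $l$. This fixes $g_j^{(l)}$ and $o_j$. The $\iota_j^{(l)}$ are then independent, with means at most $Co_j$, because the biases have a bounded density. Rosenthal's inequality gives
\begin{equation}\label{ros}
\E\Big[\Big(\sum_j(1+|g_j^{(l)}(x)|^2)\,\iota_j^{(l)}\Big)^p\Big]\le C_p\big((nr)^p+nr\big)\le C_p(nr)^p .
\end{equation}
Given the first $l$ layers, each difference $g_i^{(l+1)}(x')-g_i^{(l+1)}(x)$ is centered Gaussian, with variance at most
\[
\sigma^2=\frac Cn\sum_j\Big((O_j^{(l)})^2+|g_j^{(l)}(x)|^2\iota_j^{(l)}\Big).
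\]
By \eqref{osc} and \eqref{ros}, $\E[\sigma^{2p}]\le C_pr^p$. This proves the claim for a pair. On a cube, the difference depends on $x'$ only through the activation pattern. So it takes at most $2^\iota$ values, where $\iota=\sum_{l'\le l}\sum_j\iota_j^{(l')}$. The conditional $2p$-th moment of their maximum is at most $C_p(1+\iota)^p\sigma^{2p}$. Since $nr=1$, \eqref{ros} bounds all moments of $\iota$, and \eqref{osc} follows by the Cauchy--Schwarz inequality.

Let $\bar g_n$ be the multilinear interpolation of $g_n$ on the grid of mesh $1/n$. By \eqref{osc} for pairs, $\E|\bar g_n(x)-\bar g_n(x')|^{2p}\le C_p|x-x'|^p$. So $(\bar g_n)$ is uniformly tight, by the Kolmogorov--Chentsov criterion. By \eqref{osc} for cubes, $\epsilon_n=\sup|g_n-\bar g_n|$ satisfies $\E[\epsilon_n^{2p}]\le C_pn^{I-p}$, and so it tends to zero in probability.

In any limit point $(f,g)$ of $(f_n,\bar g_n)$, the increments of $f$ are the line integrals of the continuous field $g$. Hence $f$ is $C^1$ and $g=\nabla f$. Thus $(f_n,\bar g_n,\epsilon_n)\stackrel d\to(f,\nabla f,0)$. Apply Skorokhod's representation theorem to these triples, and then draw the parameters of each network from their conditional law given the triple. \qed

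\end{document}
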